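# Short Proofs of the Confidence Bounds for Network Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hanneke and Xing bounded the number of mistakes in a network learned from the neighborhoods of randomly surveyed vertices. We give a short, self-contained proof of their confidence bound and of its explicit exponential form. The proof uses one observation: a sample that reveals few mistakes must avoid every vertex incident with many. This removes their survey-by-survey analysis and gives a slightly stronger bound in closed form. We also prove their stochastic block model guarantee from one concentration estimate instead of three.

## 1 Introduction

Network data are often collected by choosing some vertices at random and recording all of their links. A learner who completes the network from such a *survey sample* can count its mistakes on the observed pairs, and wants a bound on its mistakes over all pairs. Because the observed pairs come in whole neighborhoods, bounds for uniformly sampled pairs do not apply directly.

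Hanneke and Xing (2009) solved this problem for an arbitrary network and an arbitrary prior over hypotheses. Their main result has two parts. Their Theorem 1 is a confidence bound expressed through a worst-case tail probability, and their Theorem 2 estimates that probability explicitly. The first part follows the transductive bounds of Vapnik (1982) and Blum and Langford (2003); see Derbeko et al. (2004) for an account. Frank (2005) reviews the classical work on network sampling, and Wu et al. (2018) and Chan and Li (2023) study the same sampling scheme under low-rank models. We know of no proof of Hanneke and Xing's bounds other than the original.

The work specific to networks lies in the second part. The original proof treats a single survey, bounds the probability for $m$ surveys by a product of worst cases over shrinking graphs, and compares these worst cases across graph sizes. We show that this sequential analysis is unnecessary. If the sample reveals at most $t$ mistakes, it avoids the *fixed* set of vertices incident with more than $t$ mistakes. The chance of avoiding a fixed set is the familiar estimate behind Occam's razor (Blumer et al., 1987), and two one-line counts show that the set is large.

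The same estimate helps with their Theorem 4, on stochastic block models. Their Theorem 3, a variant relaxation on which none of their other results depend, is not treated here.

Section 2 fixes notation. Section 3 proves both parts of the main result, using no outside results. Section 4 treats the block model, using only Hoeffding's inequality, and Section 5 concludes.

## 2 Notation

Let $\Gamma_n$ be the set of simple undirected graphs on a fixed set $V$ of $n$ vertices, and let $G\in\Gamma_n$ be the true network. The set $S$ of surveyed vertices is uniform among the subsets of $V$ of size $m$. For $H\in\Gamma_n$, write $e(H)$ for its number of edges, and $e_S(H)$ for the number with at least one endpoint in $S$.

The *mistakes graph* $\hat G\triangle G$ of a hypothesis $\hat G\in\Gamma_n$ has as its edges the pairs on which $\hat G$ and $G$ disagree. The total and observed numbers of mistakes are

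$$T(\hat G,G)=e(\hat G\triangle G),\qquad \hat T_S(\hat G,G)=e_S(\hat G\triangle G).$$

Throughout, $T$ and $t$ are integers with $0\le T\le\binom n2$ and $t\ge0$. For $\eta\in[0,1]$, define

$$F_{T,n,m}(t)=\max_{H\in\Gamma_n:\ e(H)=T}\Pr\{e_S(H)\le t\},$$

$$T^{(m)}_{max}(t,\eta)=\max\{T: F_{T,n,m}(t)\ge\eta\}.$$

The last set always contains $0$. A *prior* is a function $p:\Gamma_n\to[0,1]$, fixed before sampling, with $\sum_{\hat G}p(\hat G)\le1$.

For any fixed $X\subseteq V$ of size $x$,

$$\Pr\{S\cap X=\varnothing\}=\binom{n-x}{m}\Big/\binom nm\le\left(1-\frac xn\right)^m\le e^{-xm/n}.\tag{1}$$

Indeed, the ratio is either zero or the product of the factors $1-\frac{x}{n-i}$ for $0\le i<m$.

## 3 Confidence Bounds for an Arbitrary Network

The first part of the main result is the following.

**Theorem 1** (Hanneke & Xing, 2009, Theorem 1). *Fix $G\in\Gamma_n$, a prior $p$, $\delta\in[0,1]$, and $0\le m\le n$. With probability at least $1-\delta$,*

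$$\forall \hat G\in\Gamma_n,\qquad T(\hat G,G)\le T^{(m)}_{max}\big(\hat T_S(\hat G,G),\,\delta p(\hat G)\big).$$

*Proof.* Fix $\hat G$, and put $H=\hat G\triangle G$ and $T=e(H)$. If the inequality for $\hat G$ fails on some samples, let $t$ be the largest value of $e_S(H)$ among those samples. Then $T>T^{(m)}_{max}(t,\delta p(\hat G))$, so

$$\Pr\{\text{failure for }\hat G\}\le\Pr\{e_S(H)\le t\}\le F_{T,n,m}(t)<\delta p(\hat G).$$

Now sum over $\hat G$. □

This is the standard inversion of a tail bound, as in Blum and Langford (2003) and the original proof. Choosing the extreme failing sample merely shortens it.

### 3.1 Explicit Forms of the Bound

To apply Theorem 1 we need an estimate of $F_{T,n,m}(t)$. For an integer $0\le k\le n$, let

$$B_t(k)=k(k-1)+(n-k)\min\{t+k,\,2t\}.$$

Writing out the two branches of the minimum gives

$$B_t(k)=\min\big\{k(n-1)+(n-k)t,\ \ k(k-1)+2(n-k)t\big\}.\tag{2}$$

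Note that $B_t(n)=n(n-1)\ge 2T$ for every $T$.

**Theorem 2.** *If $0\le k<n$ and $2T>B_t(k)$, then*

$$F_{T,n,m}(t)\le\binom{n-k-1}{m}\Big/\binom nm\le e^{-(k+1)m/n}.\tag{3}$$

*In particular, if $\tilde x$ is the least nonnegative integer with $2(T-t)\le B_t(\tilde x)$, then*

$$F_{T,n,m}(t)\le e^{-\tilde xm/n}.\tag{4}$$

Inequality (4) is exactly Theorem 2 of Hanneke and Xing. They go on to solve for $\tilde x$ in several ranges of $t$. With (3), the confidence bound can be read off without doing so.

**Corollary 1.** *Let $1\le m\le n$, $\eta\in(0,1]$, and $k=\min\{n,\lfloor\frac nm\ln\frac1\eta\rfloor\}$. Then*

$$T^{(m)}_{max}(t,\eta)\le\frac12B_t(k)\le\frac12\left(\frac nm\ln\frac1\eta\right)^2+nt.$$

*Proof of Corollary 1.* If $2T>B_t(k)$, then $k<n$. Hence $k+1>\frac nm\ln\frac1\eta$, and (3) gives $F_{T,n,m}(t)<\eta$. This proves the first inequality. The second follows from $B_t(k)\le k^2+2nt$. □

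Taking $t=0$ and $\eta=\delta p(\hat G)$, and applying Theorem 1, recovers their Corollary 1 for consistent hypotheses.

The proof of Theorem 2 needs one fact about graphs. Hanneke and Xing obtain it inside their Lemma 2, by a count of the Erdős–Gallai (1960) type. In the form (2) it is immediate.

**Lemma 1.** *Let $0\le k\le n$. If at most $k$ vertices of $H\in\Gamma_n$ have degree greater than $t$, then $2e(H)\le B_t(k)$.*

*Proof of Lemma 1.* Let $K$ be a set of $k$ vertices containing all those of degree greater than $t$. Summing degrees gives $2e(H)\le k(n-1)+(n-k)t$. Every edge lies inside $K$ or has an endpoint outside $K$, so also $e(H)\le\binom k2+(n-k)t$. □

*Proof of Theorem 2.* Let $H$ have $T$ edges. By Lemma 1, there is a set $X$ of $k+1$ vertices, each of degree greater than $t$. A sample with $e_S(H)\le t$ must avoid $X$, so (1) gives (3).

Inequality (4) is trivial if $\tilde x=0$. Otherwise $B_t(\tilde x-1)<2(T-t)\le2T$, and (3) applies with $k=\tilde x-1$. □

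This completes the proof of the main result. For comparison, the original argument passes through

$$F_{T,n,m}(t)\le\prod_{i=0}^{m-1}F_{T-t,n-i,1}(t)\le\big[F_{T-t,n,1}(t)\big]^m .$$

Justifying these steps requires conditioning on the graph left after each survey, accounting for the edges already removed, and monotonicity of $F$ in both the number of edges and the number of vertices. None of these is used above. The removed edges are also the reason that $T-t$ appears in (4), where (3) has $T$.

*Remark.* The argument only looks at one surveyed vertex's mistakes at a time, and this yields a better bound. Let $D$ be the largest degree in $\hat G\triangle G$ of a surveyed vertex, and take $k$ as in Corollary 1 with $\eta=\delta p(\hat G)>0$. Then, with probability at least $1-\delta$, all such $\hat G$ satisfy

$$T(\hat G,G)\le\tfrac12B_D(k).\tag{5}$$

This is trivial when $k=n$. Otherwise, fix $k+1$ vertices of highest degree in $\hat G\triangle G$. By (1), $S$ contains one of them except with probability less than $\delta p(\hat G)$. When it does, at most $k$ vertices have degree greater than $D$. Lemma 1 and a union bound give (5).

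### 3.2 A Numerical Example

Consider the setting of Hanneke and Xing's simulation: $n=1000$, $\delta=0.1$, and a prior uniform on $1+\binom n2$ graphs. With $m=200$ surveys we have $k=77$, so for $t\le77$ observed mistakes, Corollary 1 bounds the total number of mistakes by $2926+923t$.

At $t=0$ this is $2926$, against $2973$ from their corollary. At $t=10$ it is $12156$, out of $499500$ pairs. If no surveyed vertex is incident with more than one of those ten mistakes, (5) lowers the bound to $3849$.

## 4 Estimation Under a Block Model

We now let the network be random. Each vertex $i$ has a fixed group $g_i\in\mathcal G$, which is revealed if $i$ is surveyed. A known symmetric function $f(i,j)\in\{0,1\}$ marks the pairs that can be linked, with $f(i,i)=0$. Pairs are linked independently of each other and of $S$, with probabilities $p_{ij}=p_{g_ig_j}f(i,j)$, where the values $p_{gh}=p_{hg}\in[0,1]$ are unknown. Put

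$$N_{ih}=\{j: g_j=h,\ f(i,j)=1\},\qquad \bar f=\min_{i\in V,\,h\in\mathcal G}\frac{|N_{ih}|}{n}.$$

Hanneke and Xing's estimator is as follows. Fractions of empty sets are taken to be $0$, and ties are broken arbitrarily.

1. For each vertex $i$ and group $h$, let $\hat p_{ih}$ be the fraction of $Q_{ih}=S\cap N_{ih}$ that is linked to $i$.
2. For groups $g,h$, let $\hat p_{gh}$ be the fraction of linked pairs in $Q_{gh}=\{(i,j): i\in S,\ g_i=g,\ j\in Q_{ih}\}$. Thus $\hat p_{gh}=\hat p_{hg}$.
3. For unsurveyed $i$, let $\hat g_i$ be a group $g$ minimizing $\max_h|\hat p_{gh}-\hat p_{ih}|$.
4. For unsurveyed $i,j$, output $\hat p_{ij}=\hat p_{\hat g_i\hat g_j}f(i,j)$.

**Theorem 3.** *Let $\delta\in(0,1)$, $1\le m\le n$, and $\bar f>0$. With probability at least $1-\delta$, all unsurveyed $i,j$ satisfy*

$$|\hat p_{ij}-p_{ij}|\le8\sqrt{\frac{\ln(2n|\mathcal G|/\delta)}{2m\bar f}}.$$

This implies their Theorem 4, which has the larger bound $9\sqrt{\ln(8n|\mathcal G|/\delta)/(2\bar m)}$. There $\bar m=m\bar f-\sqrt{2m\bar f\ln(4n|\mathcal G|/\delta)}$, which must be positive for the bound to be defined.

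Their proof controls the $\hat p_{gh}$, the $\hat p_{ih}$, and the sizes $|Q_{ih}|$ separately. We control only the $\hat p_{ih}$, because the $\hat p_{gh}$ are averages of them. We use the inequality of Hoeffding (1963): the mean of $r$ independent Bernoulli variables differs from its expectation by more than $\epsilon$ with probability at most $2e^{-2r\epsilon^2}$. To average over $S$ we use the random thinning of Impagliazzo and Kabanets (2010); see also Mulzer (2018). The resulting moment bound is classical (Hoeffding, 1963; Chvátal, 1979).

*Proof of Theorem 3.* Let $L=\ln(2n|\mathcal G|/\delta)$, and write the claimed bound as $7\epsilon$. We may assume $\epsilon<1/7$. Then

$$q:=1-e^{-2\epsilon^2}\ge2\epsilon^2(1-\epsilon^2)\ge\frac{64}{49}\cdot\frac{48}{49}\cdot\frac{L}{m\bar f}\ge\frac54\cdot\frac L{m\bar f}.$$

Call $(i,h)\in V\times\mathcal G$ *bad* if $Q_{ih}$ is empty or $|\hat p_{ih}-p_{g_ih}|>\epsilon$. Given $S$, this has probability at most $2(1-q)^{|Q_{ih}|}$, by Hoeffding's inequality (or trivially, if $Q_{ih}$ is empty).

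Form $S'$ by keeping each element of $S$ independently with probability $q$. Its size is Binomial$(m,q)$, and given its size it is a uniform subset of $V$. By (1),¹

$$\mathbb E\big[(1-q)^{|Q_{ih}|}\big]=\Pr\{S'\cap N_{ih}=\varnothing\}\le\mathbb E\big[(1-\bar f)^{|S'|}\big]=(1-q\bar f)^m\le e^{-L}.$$

So, except with probability at most $2n|\mathcal G|e^{-L}=\delta$, no pair is bad. Assume this from now on.

Every group then has a surveyed member. Each $\hat p_{gh}$ is an average of the $\hat p_{ih}$ over surveyed $i$ in group $g$, with weights proportional to $|Q_{ih}|$. Hence $|\hat p_{gh}-p_{gh}|\le\epsilon$.

For unsurveyed $i$, the true group $g_i$ therefore achieves a value of at most $2\epsilon$ in step 3, and so does the minimizer $\hat g_i$. It follows that $|\hat p_{\hat g_ih}-p_{g_ih}|\le3\epsilon$ for every $h$. By symmetry of $p_{gh}$ and $\hat p_{gh}$, all unsurveyed $i,j$ satisfy

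$$\begin{aligned}|\hat p_{\hat g_i\hat g_j}-p_{g_ig_j}|&\le|\hat p_{\hat g_i\hat g_j}-p_{g_i\hat g_j}|+|p_{g_i\hat g_j}-\hat p_{g_i\hat g_j}|+|\hat p_{\hat g_jg_i}-p_{g_jg_i}|\\&\le3\epsilon+\epsilon+3\epsilon .\end{aligned}$$

Multiplying by $f(i,j)$ finishes the proof. □

¹ The theorem also holds if $f(i,i)=1$ is allowed and counted in $\bar f$, while $i$ is still excluded from $N_{ih}$. Since $\epsilon<1/7$ forces $n\bar f\ge m\bar f>32L>5$, we then have $|N_{ih}|\ge n\bar f-1\ge\frac45n\bar f$. The spare factor $\frac54$ in the bound on $q$ absorbs this loss.

## 5 Conclusions

The confidence bound for survey samples needs only a union bound, a count of edges, and the probability that a random set avoids a fixed one. The dependence among observed pairs plays no role once mistakes are counted at vertices.

For consistent hypotheses, the estimate of $F$ loses nothing. If $\binom{x-1}2<T\le\binom x2$ with $2\le x\le n$, then (3) with $k=x-1$ gives $F_{T,n,m}(0)\le\binom{n-x}m/\binom nm$. Any graph whose $T$ edges lie within $x$ vertices attains this value. This proves the exact formula that Hanneke and Xing state without proof. For $t>0$ the argument ignores the accumulation of mistakes over different surveys, and we do not claim that it is sharp.
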